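# Coarse Yet Unstable: On the Inconsistency of Complete, Average and Ward Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Clustering (HC) is usually performed with complete, average or Ward linkage, whereas its convergence theory concerns single linkage and its variants. This manuscript proves that the three usual methods have no large-sample limit, even for the uniform distribution on an interval. Their cluster boundaries remain random at every level, including the split into two clusters, and their dendrograms do not converge in probability in the Gromov–Hausdorff distance. For complete linkage, the same failure occurs for every distribution on the line whose density is positive and Lipschitz on some interval. The proofs rest on a locality theorem: on a Poisson sample, the clusters at height $t$ are determined by the data within distance $O(t)$, uniformly in $t$.

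*Keywords:* Data Clustering, Hierarchical Clustering, Consistency, Algorithm Stability, Poisson Process

## 1. Introduction

A basic requirement on a Data Clustering (DC) algorithm is that its output settle down as observations are added. Otherwise the clusters describe the particular sample and not the population. The requirement involves neither labels nor a ground truth, which makes it a natural notion of generalization for unsupervised learning.

Carlsson and Mémoli [2] established it for single linkage, whose dendrograms converge as ultrametric spaces. Building on their work, Vaz, de Mello and Grossi [1] asked which levels of a hierarchical model survive the insertion of new data. Their Coarse-Refinement dilemma attributes instability to over-refined levels, with stability to be recovered by coarsening.

We study this question for complete, average and Ward linkage. For these methods coarsening does not restore stability. Randomness in the first merges, which join points at distance about $1/n$, reaches the top of the dendrogram.

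The **main contributions**, all for data on the real line, are:

i) the proof that none of the three methods converges when the density is constant on some interval;

ii) the proof that complete linkage does not converge when the density is positive and Lipschitz on some interval, which covers all Gaussian mixtures;

iii) a locality theorem for the three methods, with exponential tails at every height.

Section 2 reviews earlier results, and Section 3 states the main theorem. Section 4 proves locality, Section 5 treats non-constant densities, and Section 6 deduces the main theorem. Section 7 lists what remains open. One technical proof is placed in Appendix A.

## 2. Related work

Consistency is known for $k$-means [5] and for normalized spectral clustering [6]. For $k$-means, the rates of convergence have also been studied closely [7, 8]. These methods solve a problem that makes sense for the population itself. Linkage algorithms start from the closest pair of points, which has no population counterpart.

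Hartigan [3, 4] examined linkage methods as estimators of high-density clusters. He analyzed single linkage, and argued that complete and average linkage do not find such clusters. Penrose [9], Chaudhuri and Dasgupta [10], and Eldridge, Belkin and Wang [11] developed the theory of single linkage and its robust variants. Failure to find high-density clusters leaves open whether the other methods converge to something else, as $k$-means does.

Carlsson and Mémoli [2] showed by finite examples that complete and average linkage are discontinuous at ties; see also [12]. Ben-David, von Luxburg and Pál [13] derived instability from symmetries that exchange competing solutions. Neither mechanism decides the uniform distribution on $[0,1]$, for which the dyadic dendrogram would be a symmetric candidate limit. We know of no earlier proof of non-convergence even in that case.

Several ingredients below are classical. We use the merging of reciprocal nearest neighbours [14], the fact that Ward clusters on the line are intervals [15], and the multivariate Mecke formula [18]. The factorial count of monotone chains comes from Häggström and Meester [16] and Daley and Last [17].

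## 3. The Hierarchical Clustering problem on the line

A *block* of a finite set $\omega\subset\mathbb R$ is a nonempty set of consecutive points. Write $n_A$ and $m_A$ for the size and mean of a block $A$. For $A$ to the left of $B$, complete, average and Ward linkage are respectively

$$h(A,B)=\max B-\min A,\qquad h(A,B)=m_B-m_A,\qquad h(A,B)=\Big(\frac{n_An_B}{n_A+n_B}(m_B-m_A)^2\Big)^{1/3}.$$

The cube root does not affect the order of merges. Starting from singletons, the algorithm repeatedly merges the two clusters with least $h$. These are always adjacent. For Ward linkage, write $h^{3/2}=(m_B-m_A)/\sqrt{1/n_A+1/n_B}$: along three ordered blocks the numerator is additive and the denominator is strictly subadditive.

A *gap* is the interval between consecutive points, and its position is its midpoint. A *cut* is a gap separating two current clusters, and its *value* is their linkage. Enlarging $A$ to the left or $B$ to the right increases $h(A,B)$, so values never decrease.

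Breaking ties to the left, the algorithm deletes cuts in increasing lexicographic order of (value, position). We call this pair the *moment* of the deletion, and its first coordinate the *height* of the gap. The cuts at height $t$ are the gaps of height greater than $t$. Two properties will be used repeatedly.

**(P1)** As long as two cuts are present, the algorithm acts between them as it would on the points between them alone.

**(P2)** If a cut has smaller value than both neighbouring cuts, deleting it at once changes no height.

For (P2), note that neither neighbour can be deleted before that cut, and that the early deletion only raises their values.

Let $X_1,X_2,\dots$ be i.i.d. with law $\mu$. Let $T_n(g)$ be the height of a gap $g$ of $\{X_1,\dots,X_n\}$, divided by $n^{1/3}$ in the case of Ward linkage. The dendrogram $\mathcal D_n$ is the ultrametric space on these points in which the distance between two points is the largest $T_n(g)$ between them.

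**Theorem 1 (Inconsistency).** *Let $\mu$ be atomless, with a positive density $f$ on an open interval containing $x$. Assume one of the following:*

*(A) $f$ is constant on that interval, and the linkage is complete, average or Ward;*

*(B) $f$ is Lipschitz on that interval, and the linkage is complete.*

*Then, for every $\tau>0$ and every compact metric space $\mathcal Z$,*

$$\lim_{\delta\to0}\limsup_{n\to\infty}P\big(\text{some gap $g$ within $\delta$ of $x$ has }T_n(g)>\tau\big)=0,\tag{1}$$

$$\lim_{\delta\to0}\limsup_{n\to\infty}P\big(d_{GH}(\mathcal D_n,\mathcal Z)\le\delta\big)=0.\tag{2}$$

**Corollary 1.** *Define $b_n$ in either of the following ways.*

*(a) The support of $\mu$ is a compact interval on which $f$ is positive and satisfies (A) or (B). For fixed $1\le j<k$, let $b_n$ be the $j$-th boundary of the partition into $k$ clusters.*

*(b) The density is positive and locally Lipschitz on $\mathbb R$, and the linkage is complete. For fixed $x$ and $\tau>0$, let $b_n$ be the first cut at height $\tau$ to the right of $x$.*

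*Then $(b_n)$ is tight and all its subsequential limit laws are atomless. No subsequence of $(b_n)$ converges in probability. If $b_n'$ comes from an independent sample, then $\lim_{\delta\to0}\limsup_nP(|b_n-b_n'|\le\delta)=0$.*

## 4. Locality bounds for linkage dendrograms

From now on, $\omega$ is a Poisson process of intensity one on $\mathbb R$. A sufficiently long gap always has value greater than $t$. Splitting $\omega$ at such gaps defines the run on $\omega$ up to any height $t$. Its set of cuts $\mathcal C_t$ is stationary and symmetric in law. Almost surely, no two merges have the same height. The letters $c,C$ denote positive constants.

**Definition 1 (Pinning).** A *competitor on* an interval $W$ is a finite set that agrees with $\omega$ on $W$. The interval $W$ *pins* $t$ if some gap contained in $W$ is a cut at height $t$ for every competitor on $W$.

Pinning depends only on $\omega\cap W$. By (P1), if two intervals pin $t$, the run between them up to height $t$ is determined by the data in their convex hull.

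**Theorem 2 (Locality).** *For each of the three linkages there is $c>0$ such that, for all $t\ge1$ and $R>0$,*
$$P([0,R]\text{ does not pin }t)\le 2e^{-cR/t}.$$

Let $\xi(t)$ be the least integer $R\ge t$ such that $[0,R]$ pins $t$ with probability at least $1/2$. It is nondecreasing, and long gaps make it finite. By independence,
$$P([0,R]\text{ does not pin }t)\le2^{-\lfloor R/\xi(t)\rfloor}.\tag{3}$$
It therefore suffices to prove that $\xi(t)=O(t)$.

### 4.1. Cluster sizes

Call $\omega$ *$t$-regular* if, for all $x<y$,
$$\big|\#(\omega\cap[x,y])-(y-x)\big|\le\log^2(t+|x|+|y|)\sqrt{1+y-x}.$$
By Poisson tail bounds, this fails with probability $O(t^{-a})$ for every $a$. A $t$-regular set is $s$-regular for all $s\ge t$.

The *length* $|A|$ of a block is the distance between the two gaps that bound it. Let $\Phi(y,z)$ be $y+z$, $(y+z)/2$ or $(yz(y+z)/4)^{1/3}$, according to the linkage.

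Suppose $\omega$ is $t$-regular, with $t$ large, and consider blocks of length $O(t)$ within distance $t^{O(1)}$ of the origin. Gaps there have length $O(\log^4t)$, and $n_A=|A|+O(t^{0.55})$. Integration by parts shows that $m_A$ lies within $O(t^{0.55})$ of the midpoint of $A$. Hence, for three consecutive blocks $P,Q,R$ in either direction,
$$h(P,Q)\ge h(Q,R)\ \Longrightarrow\ |R|\le|P|+t^{0.6}.\tag{4}$$
For adjacent blocks whose lengths are both of order $t$,
$$h(A,B)=\Phi(|A|,|B|)+O(t^{0.6}).\tag{5}$$

A *$t$-cluster* is a cluster of $\omega$ present at height $t$ or immediately before it.

**Lemma 3.** *Fix $a$. If $t$ is large and $\omega$ is $t$-regular, every $t$-cluster meeting $[-t^a,t^a]$ has length in $[t/5,3t]$. Consequently $\mathcal C_t$ has intensity at most $C/t$ for all $t\ge1$.*

*Proof.* Let $A,B$ be adjacent clusters at some stage, with $A\cup B$ meeting the window. Put $E=\max(t,|A|+|B|)^{0.6}$. We claim that
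$$|B|\le3|A|+4E.\tag{6}$$
Say $B$ is on the right, and was formed from $B_1<B_2$. At that merge, the left neighbour of $B_1$ was contained in $A$, so (4) gives $|B_2|\le|A|+E$. If $B_1$ was formed from $B_{11}<B_{12}$, the same reasoning gives $|B_{12}|\le|A|+E$ and $|B_{11}|\le|B_2|+E$. Singletons have length at most $E$, so (6) holds in all cases.

By (6), a cluster of length $\ell>3t$ is formed from two parts of length at least $\ell/4-o(\ell)$. By (5), its height is at least $(3/64)^{1/3}\ell-o(\ell)>t$. Conversely, a $t$-cluster $A$ with neighbour $B$ satisfies $t\le h(A,B)\le|A|+|B|+o(t)\le4|A|+o(t)$. The intensity bound follows because irregularity has probability $O(t^{-a})$ for every $a$. ∎

### 4.2. Fronts

**Definition 2 (Front).** A *rightward front with times in $(s,t]$* consists of gaps $\varphi_0<\dots<\varphi_m$ and numbers $s<t_0\le\dots\le t_{m-1}\le t$ with the following properties. The block $B_k$ between $\varphi_k$ and $\varphi_{k+1}$ is a $t_k$-cluster, and
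$$t_{k-1}\le h_k:=h(B_{k-1},B_k)\le t_k\qquad(1\le k<m).$$
The front *crosses* every interval contained in $[\varphi_0,\varphi_m]$. Leftward fronts are the mirror images.

Let $\pi(\ell;s,t)$ be the probability that such a front crosses $[0,\ell]$. It is the same for both directions. The next lemma shows that outside data can act only through fronts.

**Lemma 4.** *For large $t$, if $\pi(\ell;s,t)\le1/8$, then $\xi(t)\le8\xi(s)+2\ell+5t$.*

*Proof.* Take consecutive intervals $W_-,I_-,I_0,I_+,W_+$ of lengths $4\xi(s),\ell,4t,\ell,4\xi(s)$, with union $W$. With probability at least $1/2$, all of the following hold:

- $W_\pm$ pin $s$, by means of gaps $c_\pm$;
- $I_0$ contains some $z\in\mathcal C_t$;
- no front with times in $(s,t]$ crosses $I_-$ rightward or $I_+$ leftward.

We show that $z$ is then a cut at height $t$ for every competitor on $W$.

Suppose it is not. Run the algorithm simultaneously on $\omega$ and on the competitor, and let $\Gamma$ be the current set of common cuts in $[c_-,c_+]$. By (P1), the two runs agree between any two elements of $\Gamma$. Thus $z\in\Gamma$ at height $s$, and $z$ is an extreme element of $\Gamma$ just before the competitor deletes it. By symmetry, assume it is the minimum.

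Let $c_-=\varphi_0<\dots<\varphi_m=z$ be the successive minima of $\Gamma$, and let $t_k$ be the height at which $\varphi_k$ leaves $\Gamma$. Only one cut leaves at any moment. So, just before $\varphi_k$ leaves, $B_k$ is a cluster in both runs.

In a run that deletes $\varphi_k$ at that moment, the cluster to its left contains $B_{k-1}$. Hence $h_k\le t_k$. Just before $\varphi_{k-1}$ leaves, the cut $\varphi_k$ has left cluster $B_{k-1}$, right cluster contained in $B_k$, and value at least $t_{k-1}$. Hence $t_{k-1}\le h_k$. We have produced a front crossing $I_-$, a contradiction. ∎

### 4.3. Fronts are not flat

A gap with left end $z$ is *$(u,r)$-marked* if it lies in $[z,z+r]$ and is a cut at height $u$ for every competitor on $[z-r,z+r]$. Marked gaps belong to $\mathcal C_u$, so their intensity $\theta$ is at most $C/u$ when $u\ge1$. Conversely, cover a window of length $w$ by intervals of length $r/3$ and apply (3). All cuts of $\mathcal C_u$ in the window are then marked, except with probability at most
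$$C(1+w/r)\,e^{-cr/\xi(u)}.\tag{7}$$

**Lemma 5.** *Fix $M\ge1$ and $0<a<a'$, and put $r=as/20$ with $s$ large. Let $I$ be an interval. Count the sequences $\varphi_0<\dots<\varphi_{M+1}$ of $(u,r)$-marked gaps such that $\varphi_0$ lies in a given window of length $w\ge s$, consecutive distances lie in $[as,a's]$, and the $M$ linkages of consecutive blocks lie in $I$. The expected count is at most*
$$Cws\,\theta^{M+2}|I|^M+we^{-\sqrt s}.$$

*Proof.* Apply the Mecke formula to the left ends $z_k$ of the gaps, and put $y_k=z_k-z_{k-1}\ge19r$. We realize the configuration for all values of the $y_k$ at once. On $[z_k-r,z_k+r]$ use $z_k+\sigma_k$, where $\sigma_k$ is a Poisson process on $[-r,r]$ with a point added at $0$. On $(z_{k-1}+r,z_k-r)$ use the restriction of $z_{k-1}+\zeta_k$, where $\zeta_k$ is a Poisson process on $[0,2a's]$. All these pieces are independent. The $k$-th gap is marked with probability $\theta$, and this event depends on $\sigma_k$ alone.

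Except with probability $Ce^{-cs}$, the counting function of every piece is within $r/100$ of its mean. Assume this, and let $y_{k+1}$ increase. The points in the last $r$ units of the block $(z_k,z_{k+1}]$ move right at unit speed, and they form at least a fixed fraction of that block. New points enter at $z_{k+1}-r$, which is to the right of its mean. For each of the three linkages, the $k$-th linkage therefore has derivative at least $c$ in $y_{k+1}$ and only upward jumps. It lies in $I$ for a set of $y_{k+1}$ of measure at most $C|I|$.

Now integrate over $y_{M+1},\dots,y_2,y_1,z_0$, in that order. ∎

**Lemma 6.** *For large $t$ we have $\xi(t)\le t^2$. There is also $M$ such that, with probability $1-O(1/t)$, every front in $[-t^9,t^9]$ with times in $(t/32,t]$ satisfies $h_{k+M}-h_k\ge t^{0.7}$ for all $k$.*

*Proof.* Call $\beta\in[0,1)$ *admissible* if $\xi(s^\beta)\le s^{1-\delta}$ for some $\delta>0$ and all large $s$. Clearly $0$ is admissible.

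Fix an admissible $\beta$ and a small $\varepsilon>0$, and put $u=s^\beta$. Consider fronts in $[-s^9,s^9]$ with times in $(s/32,s]$. By Lemma 3 and (7), except with probability $O(1/s)$, their blocks have lengths in $[s/160,3s]$ and their gaps are marked. Apply Lemma 5 to $O(s^2)$ overlapping intervals $I$ of length $2s^{\beta-\varepsilon}$. If $M$ is large, then with probability $1-O(1/s)$ all these fronts satisfy
$$h_{k+M}-h_k\ge s^{\beta-\varepsilon}.\tag{8}$$
Each of them then has $O(s^{1-\beta+\varepsilon})$ blocks, and total length $O(s^{2-\beta+\varepsilon})$.

Sum this bound over $s=t,t/32,\dots$ down to $\sqrt t$. With $\lambda=2-\beta+2\varepsilon$, we obtain $\pi(t^\lambda;\sqrt t,t)\to0$. Lemma 4 gives $\xi(t)\le8\xi(\sqrt t)+7t^\lambda$ for large $t$, and hence $\xi(t)=O(t^\lambda)$.

Thus every $\beta'<1/(2-\beta)$ is admissible. Iterating from $0$, every $\beta<1$ is admissible. Both assertions follow on taking $\beta=0.8$ and $\varepsilon=0.1$. ∎

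**Lemma 7.** *There is $C_0\ge1$ such that $\xi(32t)\le C_0\xi(t)$ for large $t$.*

*Proof.* Take $m$ consecutive intervals of length $1500\xi(t)$. Call one *good* if its two outer thirds pin $t$ and at most $2600$ cuts of $\mathcal C_t$ lie within $250t$ of its centre. This event depends only on the data in the interval, and has probability at least $1/2$.

For a good interval $i$, let $S_i$ be the set of linkages of the pairs of blocks determined by triples of those cuts. Then $|S_i|\le D:=2600^3$. Given which intervals are good, the sets $S_i$ are i.i.d. and almost surely disjoint.

A front with times in $(t,32t]$ has its gaps in $\mathcal C_t$. By Lemma 3, its blocks have length at most $96t$. If it crosses all $m$ intervals, it selects an increasing sequence with one term in each $S_i$. With $g$ good intervals, exchangeability bounds the expected number of such selections by $D^g/g!$. For a large constant $m$, the crossing probability is therefore below $1/8$, and Lemma 4 applies. ∎

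### 4.4. A front blocks later fronts in the opposite direction

**Lemma 8.** *For every $\Lambda>1$ there is $K_\Lambda$ such that the following holds with probability tending to one as $t\to\infty$. No interval of length $K_\Lambda t$ in $[-t^3,t^3]$ is crossed both by a rightward front with times in $(t/32,t]$ and by a leftward front with times in $(t,\Lambda t]$.*

*Proof.* Assume regularity and the conclusion of Lemma 6. Let $(\varphi_k)$ be the rightward front, and put $\ell_k=|B_k|$. The function $\Phi$ is symmetric, and its partial derivatives lie between two positive constants on $[t/160,3\Lambda t]^2$. Hence (5) gives
$$\ell_{k+1}-\ell_{k-1}\ge c(h_{k+1}-h_k)-Ct^{0.6}.\tag{9}$$

In the crossed interval, every cut of $\mathcal C_t$ is one of the $\varphi_k$. Three consecutive gaps of the leftward front there are thus $\varphi_i<\varphi_j<\varphi_k$, with $j-i$ and $k-j$ at most $480\Lambda$. Call $(i\bmod2,\ j-i,\ k-j)$ the *type* of this triple.

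Suppose a type occurs more than $M$ times. Two of its occurrences then differ by an even shift $p\ge M$ of the indices. Summing (9) in steps of two gives $\ell_{v+p}-\ell_v\ge-Cpt^{0.6}$ for $i\le v<k$. It also gives
$$(\ell_{i+p}-\ell_i)+(\ell_{i+1+p}-\ell_{i+1})\ge c(h_{i+p+1}-h_{i+1})-Cpt^{0.6}\ge c'pt^{0.7}.$$
So, from the left occurrence to the right one, neither block length falls by more than $Cpt^{0.6}$, while their sum rises by at least $c''pt^{0.7}$. By (5), the linkage strictly increases. This is impossible along a leftward front.

The leftward front therefore has at most $2M(480\Lambda)^2$ such triples in the interval. Its blocks have length at most $3\Lambda t$, which bounds the length of the interval. ∎

*Proof of Theorem 2.* Choose $\Lambda=32^p\ge2000C_0$, and then a large $t_0$. Put $t_i=32^it_0$ and $\rho_i=\xi(t_i)/t_i$. Let $K=\max(\rho_0,\Lambda,4K_\Lambda)$.

Suppose that $\rho_{i-1}\le K<\rho_i$, and write $t=t_i$, $\xi=\xi(t)$. Then $\xi(t/32)<\xi/32$, so Lemma 4 forces
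$$\pi(\xi/4;\,t/32,t)>1/8.$$

In an interval of length $21\xi$, consider the following event. Both outer parts of length $10\xi$ pin $t$, and the middle part contains a rightward front with times in $(t/32,t]$ crossing its central quarter. This event depends only on the data in the interval. Its probability is at least $1/8-2^{-9}-o(1)\ge1/10$.

Among $30$ consecutive intervals, the event occurs at least once with probability at least $1-0.9^{30}>0.95$. By Lemma 8, it then blocks leftward fronts with times in $(t,\Lambda t]$. Hence $\pi(630\xi;t,\Lambda t)\le1/8$, and Lemma 4 gives $\xi(\Lambda t)\le2000\xi$.

By Lemma 7, $\rho_i\le C_0K$. It follows that $\rho_i,\dots,\rho_{i+p}\le2000C_0K$ and $\rho_{i+p}\le K$. Every excursion of $(\rho_i)$ above $K$ is thus bounded by the same constant, and $\xi(t)=O(t)$. ∎

## 5. From constant to Lipschitz densities

In this section the linkage is complete. A change of variable makes the density constant, at the cost of deforming the linkage. Let $\psi:\mathbb R\to\mathbb R$ satisfy
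$$0.9\le\psi'\le1.1,\qquad|\psi'(x)-\psi'(y)|\le|x-y|/N,\tag{10}$$
and put $h^\psi(A,B)=\psi(\max B)-\psi(\min A)$. Let $\omega'$ be a competitor on $[-N,N]$, possibly random. Let $D_s$ be its set of cuts at height $s$ under $h^\psi$.

**Theorem 9.** *Given $\varepsilon>0$, the following holds for all sufficiently small $\alpha>0$ and then all large $N$. The cuts of $D_{100\alpha N}$ in $[-N/2,N/2]$ can be coupled with a copy of $\mathcal C_{\alpha N}$ so as to form a subset of it with probability at least $1-\varepsilon$.*

The deformation can reverse a comparison at each of about $\log N$ scales, so the two runs need not agree on the same sample. We show that these reversals have a summable effect on the *law* of the cuts.

Cuts are recorded with both endpoints, which is all that complete linkage needs. Let $\Psi_s(\mathcal C)$ be the set of cuts left when the $h^\psi$-algorithm starts from the cuts $\mathcal C$ and stops at height $s$.

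Let $\gamma>0$ be a small absolute constant, fixed in Appendix A. Halve $\alpha N$ repeatedly until reaching $t_*\in(N^\gamma,2N^\gamma]$. The *first step* is the pair $(t',t)=(0,t_*)$. The *ordinary steps* are the pairs $(t',t)=(t/2,t)$ for $t=2t_*,4t_*,\dots,\alpha N$. For each step put $J=\log(N/t)$, which is large because $\alpha$ is small, and $k=J^{1/3}$. Set

| | $b$ | $u$ | $\eta$ |
|---|---|---|---|
| ordinary step | $J$ | $t/k^2$ | $e^{-k}$ |
| first step | $t$ | $0$ | $N^{-1/5}$ |

and $L=1000b^4t$. Here $\mathcal C_0$ is the set of all gaps. An event is *negligible* if its probability is $O(e^{-3J})$.

In an ordinary step, *marked* will mean $(t/J^3,u/100)$-marked, so that $\theta\le CJ^3/t$. By Theorem 2, Lemma 3 and (7), the following hold in $[-2N,2N]$ outside a negligible event:

- all cuts of $\mathcal C_u$ are marked, and they are at least $u/5$ apart;
- cuts of $\mathcal C_{t'}$ are at least $t/10$ apart.

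Marks of gaps at least $u/5$ apart depend on disjoint sets. By the Mecke formula, $m$ such gaps have joint intensity $\theta^m$, with gap lengths independent of positions. In the first step we use the Poisson points themselves, and put $\theta=1$. In both cases $\theta t\le Cb^3$.

The *local procedure* with threshold $s$ acts on the cuts in an interval $V$. It repeatedly deletes the leftmost cut whose value is at most $s$ and smaller than the values of both neighbours. All three values must be computable from the cuts in $V$.

**Lemma 10.** *Outside a negligible event, the following holds for both $h$ and $h^\psi$, all $s\le100t$ and all intervals $V\subset[-2N,2N]$. Start the algorithm from any set of cuts which, on $V$, is a subset of $\mathcal C_u$ with spacings at most $200t$. At distance more than $L$ from the ends of $V$, its cuts at height $s$ are those left by the local procedure.*

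*Proof.* By (P2), the deletions of the local procedure are correct. Cuts left with value above $s$ survive to height $s$. Any other remaining cut starts a chain of decreasing values that reaches an end of the list.

It is therefore enough to exclude monotone chains of length $L/2$. Keep every second gap of such a chain. Each retained gap, together with the previous one, determines one of the values. The expected number of sequences with $m$ monotone values below $100t$ is at most $CN\theta\,(C\theta t)^m/m!$. In the first step, this follows from the Markov property at the right end of each retained gap.

For $m=b^4$ the bound is negligible, and $m$ values span at most $120mt$. ∎

**Lemma 11.** *For each step, the restrictions of $\Psi_{100t}(\mathcal C_{t'})$ and $\Psi_{100t}(\mathcal C_t)$ to $[-N,N]$ have laws within total variation distance $Cb^{-3}$.*

The proof is in Appendix A.

*Proof of Theorem 9.* We compare the laws of $D_{100t}$ and $\Psi_{100t}(\mathcal C_t)$ on a window that starts as $[-N,N]$ and loses $L$ at each end in every step. After the first step, Lemmas 10 and 11 bound their distance by $Ct_*^{-3}$.

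In an ordinary step, couple $D_{100t'}$ optimally with $\Psi_{100t'}(\mathcal C_{t'})$ on the current window. If they agree, Lemma 10 shows that $D_{100t}$ agrees with $\Psi_{100t}(\mathcal C_{t'})$ on the next window, outside a negligible event. By Lemma 11, the distance thus grows by at most $CJ^{-3}$.

The total error is at most $Ct_*^{-3}+C\log^{-2}(1/\alpha)$. The total loss of window is $O(\alpha\log^4(1/\alpha))N+o(N)$. Finally, $\Psi_{100t}(\mathcal C_t)\subset\mathcal C_t$. ∎

## 6. Consequences for partitions and ultrametric spaces

*Proof of Theorem 1.* Move $x$ to the origin and multiply distances by $nf(x)$. A fixed height $\tau$ becomes a constant multiple of $n$.

Choose $N=cn$, with $c$ small. In case (A), the sample has intensity one on $[-N,N]$. In case (B), it has intensity one there after applying $\psi^{-1}$, where $\psi$ is the rescaled quantile function, extended affinely outside $[-N,N]$. This $\psi$ satisfies (10).

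We may replace the sample in $[-N,N]$ by a Poisson process, keeping the conditional law of the other points. This costs only a constant factor in probability. Indeed, if the window has mass $p\le1/2$, Stirling's formula gives
$$\frac{P(\mathrm{Bin}(n,p)=m)}{P(\mathrm{Po}(np)=m)}=\frac{P(\mathrm{Po}(n-np)=n-m)}{P(\mathrm{Po}(n)=n)}\le C.$$

Fix $\varepsilon>0$, and let $t=\alpha N$ with $\alpha$ sufficiently small. For large $n$ there is a coupling under which, with probability at least $1-\varepsilon$:

(i) the cuts of the sample at height $100t$ in $[-10^6t,10^6t]$ belong to $\mathcal C_t$;

(ii) some merge of the sample has height in $(100t,10^4t]$, and this height is the linkage determined by three of those cuts.

In case (A), Theorem 2 pins the height $10^4t$ on both sides of this window, which gives (i). Lemma 3 gives (ii), since cluster lengths are at most $300t$ at the lower height and at least $2000t$ at the upper one.

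In case (B), Theorem 9 gives (i). At height $100t$, at least three cuts lie within $1000t$ of the origin. They cannot all survive to height $10^4t$, which gives (ii) with the linkage $h^\psi$.

The probability that $\mathcal C_t$ has a cut within $C\delta n$ of the origin is $O(\delta/\alpha)$. For small $\alpha$, the height $100t$ lies below the rescaled $\tau$. So (i) proves (1), on letting $\delta\to0$ and then $\varepsilon\to0$.

For (2), we may assume that $\mathcal Z$ is ultrametric, since being ultrametric is closed under Gromov–Hausdorff limits. By compactness, $\mathcal Z$ has only finitely many distances above any positive number. If $d_{GH}(\mathcal D_n,\mathcal Z)\le\delta$, every merge height is within $2\delta$ of a distance of $\mathcal Z$. The height in (ii) then lies in one of boundedly many fixed intervals of length $O(\delta t)$, with constants depending on $\alpha$.

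Apply Lemma 3, (7) and Lemma 5 with $M=1$ and $u=\delta^{1/4}t$. The proof of Lemma 5 applies equally to $h^\psi$. A triple of cuts of $\mathcal C_t$ in the window has its linkage in one of these intervals with probability at most
$$C\delta^{1/4}+Ce^{-c\delta^{-1/4}}+o(1).$$
Again let $\delta\to0$ and then $\varepsilon\to0$. ∎

*Proof of Corollary 1.* In case (a), the sample rescaled by $n$ satisfies (4) at scale $n$ with probability tending to one. For complete linkage this needs only that all gaps are short. Hence (6) holds, and all $k$ clusters have length bounded below by a positive constant in the original units. The boundaries therefore stay away from the ends of the support, and their heights stay away from zero.

In case (b), $b_n\in[x,x+2\tau]$ with probability tending to one.

In both cases (1) applies at every possible location of an atom, so the limit laws are atomless. The claim about independent samples follows. Finally, $b_n$ is a symmetric function of $X_1,\dots,X_n$. By the Hewitt–Savage law, a limit in probability would be constant, which is impossible. ∎

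## 7. Conclusion

For complete, average and Ward linkage, instability is not confined to over-refined levels. On uniform data, even the boundary between the last two clusters remains continuously spread as the sample grows. Theorem 2 explains why: cuts at a small macroscopic height are chosen by local randomness, and every coarser partition must select its boundaries among them.

Three questions are not settled here. For average and Ward linkage, we require the density to be constant on some interval. All our proofs are one-dimensional, and Lemma 8 has no evident analogue in the plane. Finally, we do not prove that the random dendrograms converge in distribution, or that such a limit depends only on the support, as Hartigan [4] suggested for complete linkage.

## Appendix A. Proof of Lemma 11

Call a quantity *small* if it is at most $Cb^C\eta^c$, with absolute exponents. In ordinary steps, small quantities tend to zero as $J\to\infty$. We fix $\gamma$ so small that the finitely many small quantities below also tend to zero in the first step, and that $t_*^{30}\le N$.

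Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The Hellinger distance $H$ bounds total variation, and $H^2$ is subadditive over products of probability measures.

**Reduction to one interval.** Cover $[-N,N]$ by $O(e^Jb^{-22})$ consecutive intervals $Q$ of length $b^{22}t$. Let $V$ be $Q$ enlarged by $3L$ on each side.

Define $Z_Q$ from $\mathcal C_u\cap V$ in two phases. First apply the local procedure for $h$ with threshold $t$, and discard $L$ at each end. Then apply it for $h^\psi$ with threshold $100t$, and keep the cuts in $Q$. Define $Z_Q'$ in the same way, with first threshold $t'$. By Lemma 10, outside a negligible event these are the restrictions to $Q$ of the two sets in Lemma 11.

Let $\Sigma$ be the part of $\omega$ within $5L$ of the endpoints of the intervals $Q$. By Theorem 2, outside a negligible event $Z_Q$ and $Z_Q'$ equal functions of the data within $4L$ of $Q$. Given $\Sigma$, these functions are independent for different $Q$. By conditional subadditivity, it suffices to prove
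$$H^2\big(\mathrm{law}(\Sigma,Z_Q),\ \mathrm{law}(\Sigma,Z_Q')\big)\le Cb^{16}e^{-J}.\tag{11}$$

**Ties.** Four cuts determine points $p<q\le q'<p'$, namely the right ends of the first two cuts and the left ends of the last two. Their *span* is $p'-p$, and their *margin* is $(p'-q)-(q'-p)$. The sign of the margin decides which of the two middle cuts has smaller value under $h$.

Only spans up to $400t$ need attention, since for larger spans one value far exceeds every threshold. For such spans, (10) shows that $h^\psi$ decides in the same way unless the margin has modulus at most $\kappa:=10^6te^{-J}$.

A *tie* is a quadruple in $\mathcal C_{t'}\cap V$ with span at most $3t$ and margin of modulus at most $\kappa$. Let $F$ be the event that a tie exists. Off $F$, every deletion made under $h$ between heights $t'$ and $t$ is also permitted by (P2) under $h^\psi$. Hence $Z_Q=Z'_Q$ off $F$, up to a negligible event.

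By the joint intensities of Section 5, and apart from a negligible event, a window of length $w\ge t$ contains a tie with probability at most
$$C\theta^4wt^2\kappa\le Cb^{12}(w/t)e^{-J}.\tag{12}$$

Fix $Y\in\{Z_Q,Z'_Q\}$. We shall find a small $\delta$ such that, for all measurable $S$,
$$P(F,\ (\Sigma,Y)\in S)\le\delta\,P(F^c,\ (\Sigma,Y)\in S)+Cb^{16}e^{-J}.\tag{13}$$

This implies (11), as follows. Let $\mu$ and $\nu$ be the parts of the law of $(\Sigma,Y)$ on $F^c$ and on $F$. By (13), the set $\{d\nu>2\delta\,d\mu\}$ has $\nu$-measure $O(b^{16}e^{-J})$. Since $(\sqrt{x+y}-\sqrt x)^2\le\min(y,y^2/4x)$, we get
$$H^2(\mu+\nu,\mu)\le\delta P(F)+Cb^{16}e^{-J}=O(b^{16}e^{-J}).$$
The measures $\mu$ for the two choices of $Y$ differ negligibly, so (11) follows.

**The output forgets a point of each tie.** The second phase starts from clusters of length at most $3t$. Repeat the proof of (6), with these clusters in place of singletons and with lengths measured after applying $\psi$. Adjacent clusters then satisfy $|B|\le3|A|+4t$. At height $100t$, the cuts are therefore more than $20t$ apart.

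So at most one cut of $Y$ has an endpoint in the span of a tie. A tie has at least three distinct points, and one of them is thus not an endpoint of any cut of $Y$.

**Resampling.** We define intervals $U$, each carrying a label.

In an ordinary step, $U$ ranges over a half-overlapping grid of intervals of length $ku=t/k$. Let $U^+$ be the union of $U$ and two flanks of the same length. If both flanks pin $u$, choose a pinned cut in each, as a function of the data in that flank. List the endpoints $z_1,\dots,z_m$ of the cuts of $\mathcal C_u$ between the two pinned cuts. If $m\le40k$, the label is this list rounded down to multiples of $\eta t$. In every other case the label is *failure*. The list and the label depend only on $\omega\cap U^+$.

In the first step, $U$ ranges over a grid of intervals of length $\eta t$. The label is *success* if $U$ contains exactly one point $z_1$, and *failure* otherwise.

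Let $\mathcal G_U$ be generated by $\omega\setminus U$ and the label, and let $\nu_i$ be the conditional law of $z_i$ given $\mathcal G_U$. Unless the label is failure, resampling given $\mathcal G_U$ moves each $z_i$ by at most $\eta t$. By (P1), it leaves the rest of $\mathcal C_u$ unchanged. Call a point $z$ *free* if the label is not failure, $z=z_i$ for some $i$, and
$$\nu_i[z-2\kappa,z+2\kappa]\le\eta^3,\qquad\nu_i(-\infty,z-2\kappa)\ge\eta,\qquad\nu_i(z+2\kappa,\infty)\ge\eta.\tag{14}$$
Here $z$ is assigned to the $U$ that contains it. In an ordinary step, we take the $U$ that contains it in its middle half.

**Exceptional ties.** Besides negligible events, we discard the following three.

*(E1) A tie lies within $6L$ of an end of $Q$.* By (12), this has probability $O(b^{16}e^{-J})$.

*(E2) There is a tie and a second coincidence in $\mathcal C_u\cap V$.* A second coincidence is either another quadruple with span at most $400t$ and margin of modulus at most $10\eta t$, or a triple whose value is within $10\eta t$ of the threshold of a phase. In each case, one of the two conditions involves a cut, or in the first step a point, that the other does not. Integrating its position first bounds the probability by $e^{-J}$ times a small quantity.

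*(E3) Some point of a tie is not free.* This also has probability $e^{-J}$ times a small quantity.

In the first step, $\nu_1$ is uniform on $U$, and $4\kappa/(\eta t)\le\eta^3$. So (E3) requires a second point in $U$, or a point of the tie within $2\eta|U|$ of an end of $U$. By the Mecke formula, either condition multiplies the bound (12) by a small quantity.

In an ordinary step, freeness depends only on $\omega\cap U^+$, and the marks of the other three cuts of the tie depend on data outside $U^+$. Integrating over these three cuts gives a factor $Cb^9e^{-J}$. It remains to show that the expected number of non-free candidates in the middle half of $U$ is small.

By Theorem 2 and Lemma 3, failure has probability $O(e^{-ck})$. Outside a negligible event, $U$ contains at most $J^3$ marked gaps, so failure contributes a small quantity. Each $z_i$ lies in the lower or upper $2\eta$-tail of $\nu_i$ with probability at most $4\eta$. It is thus enough to verify the first inequality in (14).

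Condition on the flanks. Except with probability $O(e^{-2J})$, the conditional probability that some cut of $\mathcal C_u$ in $U$ is unmarked is at most $e^{-J}$. Marks near the middle half of $U$ are independent of the flanks. Hence any given interval of length $4\kappa$ there contains some $z_i$ with conditional probability at most $8\theta\kappa+e^{-J}\le e^{-J/2}$.

There are only $e^{O(k^2)}$ labels. Except with probability $e^{O(k^2)-J/4}$, the realized label therefore has conditional probability at least $e^{-J/4}$. In that case $\nu_i$ gives every such interval mass at most $e^{-J/4}\le\eta^3$, as required.

**Proof of (13).** What remains of $F$ is covered by events $F_U$. On $F_U$ there is a unique tie, and it has a free point $z$, assigned to $U$, that is not an endpoint of a cut of $Y$.

Fix a value of $\mathcal G_U$ compatible with $F_U$, and resample. Since (E1) is excluded, $\Sigma$ does not change. Since (E2) is excluded and $\kappa=o(\eta t)$, no comparison changes except that of the tied quadruple, and no other quadruple becomes a tie. The other points of that quadruple do not move. By (14), $F$ has conditional probability at most $\eta^3$. For each sign, with conditional probability at least $\eta$, the event $F$ fails and both $h$ and $h^\psi$ give the quadruple that sign.

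On $F_U$, only one phase consults this comparison. If the two tied values are below the first threshold, the first phase deletes one of the four cuts. Otherwise the first phase does not use the comparison. One of the two signs therefore reproduces all the deletions.

Moreover, $Y$ contains no endpoint that has moved. This is clear in the first step. In an ordinary step, the only cut of $\mathcal C_{t'}$ in $U^+$ is that of $z$, which is not in $Y$.

Thus every value taken by $(\Sigma,Y)$ on $F_U$ is also taken off $F$, with conditional probability at least $\eta$. It follows that
$$P(F_U,\ (\Sigma,Y)\in S)\le\eta^2\,P(F^c,\ (\Sigma,Y)\in S).$$
There are at most $Cb^C/\eta$ intervals $U$. Summing over them gives (13) with a small $\delta$. ∎
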